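# A log log T law for convolutional volatility detectors with nested strides

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many parameters a convolutional network in the class of Xu and Fryzlewicz (2026) needs in order to reproduce classical detectors on a window of length $T$. We show that order $\log(2+\log T/\log A)$ parameters suffice to distinguish realised volatility at most $\lambda$ from realised volatility at least $A\lambda$, with no bound on prices. For fixed $A$ this is $\log\log T$, whereas the earlier construction grows like $\log T$. We prove a matching lower bound for networks with nested or bounded pooling strides, allowing any depth, any pooling windows and both maximum and average pooling. Under the same condition on strides we find the optimal size for the autoregressive explosiveness rule over a range of thresholds and tolerances. For that rule a bound on prices is indispensable. Finally, we represent maximum drawup and drawdown exactly with order $\log T$ parameters in place of $T^2$, which is optimal among such networks without local average pooling.

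## 1 Introduction

A common justification for a neural detector of abnormal price behaviour is that its architecture contains the statistics a practitioner would otherwise use. Li et al. (2024) made this argument for CUSUM classifiers and fully connected networks. Xu and Fryzlewicz (2026) extended it to a single class of convolutional neural networks (CNNs). Their class represents the drawup and drawdown rules using $T-1$ branches and order $T^2$ weights, of which order $T$ are nonzero. It approximates realised volatility and an autoregressive statistic within $\epsilon$ on $[-M,M]^T$ using order $\log(2+TM^2/\epsilon)$ parameters, and so reproduces their decisions away from the threshold. They seek a lean architecture, but give no lower bounds on its size.

Approximation theory answers part of this question. Yarotsky (2017) approximates the square function with size logarithmic in the accuracy, and counting linear pieces gives matching lower bounds (Telgarsky, 2016; Yarotsky, 2017; Safran and Shamir, 2017). Mao et al. (2021) approximate radial functions by CNNs whose size is polynomial in the dimension. Rosenbluth et al. (2023) show that pooled graph networks of fixed size cannot approximate certain aggregates uniformly over input sizes. These results do not determine how the size of a convolutional *classifier* must grow with $T$. Along any line, the volatility rule changes its decision at most twice, so counting pieces on a line gives no useful bound. A network with few parameters also has a number of units proportional to $T$, and its pooling windows connect distant observations at no cost.

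We make three contributions. First, we reduce the cost of the drawup and drawdown rules to order $\log T$, and show that this is optimal for networks with nested strides and no local averaging. Second, and principally, we show that the optimal size for the volatility rule with a gap of ratio $A$ has order $\log(2+\log T/\log A)$ among networks with nested strides and either type of pooling. The lower bound constructs two windows with very different volatilities and exactly equal pooled features. Third, for the same networks, we show that the autoregressive rule costs order $\log\log T+\log(M^2/\epsilon)$ when its threshold lies in $[0,M^2/6]$ and $\epsilon\le M^2/24$. The condition on strides holds for every network with one branch, and for every network of this class that Xu and Fryzlewicz construct.

Section 2 defines the statistics and the network class, Section 3 states the results, and Section 4 discusses what remains open. All proofs appear in the Supplementary Material.

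## 2 Methodology

### 2.1 Classical statistics

Throughout, $T\ge4$, logarithms have base two, and $c,C$ denote positive absolute constants. For a window $\boldsymbol X=(X_1,\ldots,X_T)$ with returns $r_t=X_{t+1}-X_t$, the maximum drawup and drawdown are
$$
D^+(\boldsymbol X)=\max_{s<t}(X_t-X_s),\qquad D^-(\boldsymbol X)=D^+(-\boldsymbol X).
$$
The realised volatility and autoregressive statistics are
$$
V(\boldsymbol X)=\sum_{t=1}^{T-1}r_t^2,\qquad S_{AR}(\boldsymbol X)=\sum_{t=1}^{T-1}X_tr_t .
$$
Summing the identity $2X_tr_t=X_{t+1}^2-X_t^2-r_t^2$ gives
$$
2S_{AR}(\boldsymbol X)=X_T^2-X_1^2-V(\boldsymbol X).\tag{2.1}
$$

### 2.2 The CNN class and its size

A *network* means a member of the class in Definition 1 of Xu and Fryzlewicz (2026). It has parallel branches, each consisting of a sequence of blocks. A block applies a multichannel convolution with biases, stride one and no padding, followed by $\sigma(x)=\max\{x,0\}$. It then applies one local pooling operation to all channels. This is the identity, or maximum or average pooling with any window and stride.

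Each branch ends with a pointwise affine layer, whose channels are reduced to their global maximum and global sum. These pooled features form a vector $\boldsymbol P(\boldsymbol X)$. A fully connected ReLU head, possibly affine, maps it to a score $f(\boldsymbol X)$, and the classifier is $h=\mathbb I\{f>0\}$.

The *size* $W$ is the number of weights and biases in the architecture, including those set to zero. Thus $W\ge4$. The magnitudes of the weights are unrestricted, and pooling windows do not contribute to the size. The *spacing* of a layer is the product of the pooling strides applied so far in its branch.

**Assumption 1 (Nested strides).** There are positive integers $q_0\mid q_1\mid\cdots\mid q_J$, with $q_0\le\sqrt T$, such that every spacing either divides $q_0$ or is one of $q_1,\ldots,q_J$.

The assumption holds with $q_0=1$ if there is one branch, or if all strides are powers of one integer. It holds with $J=0$ if the product of all strides is at most $\sqrt T$. It places no restriction on pooling windows.

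## 3 Constructions and lower bounds

### 3.1 Exact representation for the directional classifiers

The first result concerns maximum drawup. Changing the sign of the input gives the same statement for maximum drawdown.

**Theorem 1 (Size of the directional classifiers).** *Let $\lambda>0$.*

*(i) There is a network with one branch, no local average pooling and size at most $C\log T$ whose score is $\max\{D^+(\boldsymbol X),0\}-\lambda$ for all $\boldsymbol X\in\mathbb R^T$. Hence $h=\mathbb I\{D^+>\lambda\}$.*

*(ii) Suppose a network satisfies Assumption 1 and has no local average pooling. If $h=0$ whenever $D^+\le\lambda$ and $h=1$ whenever $D^+\ge2\lambda$, then $W\ge(\log T-8)/18$.*

For these networks, deciding the drawup within a factor of two therefore costs the same order as computing it exactly.

### 3.2 Approximation for the realised volatility classifier

From here on, both types of local pooling are allowed. The next theorem shows that small networks lose information about volatility before the head is reached.

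**Theorem 2 (Windows with equal features and different volatilities).** *Let $A>1$. Suppose a network of size $W$ satisfies Assumption 1 and*
$$
\log T\ge256^W\log(2A).
$$
*For every $v>0$ there are windows $\boldsymbol x,\boldsymbol x'\in[0,\sqrt v]^T$ such that*
$$
V(\boldsymbol x)=v,\qquad V(\boldsymbol x')>Av,\qquad \boldsymbol P(\boldsymbol x)=\boldsymbol P(\boldsymbol x').
$$
*The first entry and the last four entries of both windows are zero. The pooled features remain equal if the last three entries of both are replaced by any common triple.*

Under Assumption 1, networks of a fixed size thus confuse windows whose volatilities differ by a positive power of $T$. The double exponential relation between $T$ and $W$ is the correct one.

**Theorem 3 (Optimal size for realised volatility).** *Let $\lambda>0$ and $A>1$, and consider the requirement that, for all $\boldsymbol X\in\mathbb R^T$,*
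$$
h(\boldsymbol X)=0\ \text{ if }V(\boldsymbol X)\le\lambda,\qquad h(\boldsymbol X)=1\ \text{ if }V(\boldsymbol X)\ge A\lambda.\tag{3.1}
$$

*(i) Some network with one branch and no local pooling satisfies (3.1) and has size at most $C\log(2+\log T/\log A)$.*

*(ii) Every network that satisfies Assumption 1 and (3.1) has size at least $c\log(2+\log T/\log A)$.*

To compare with Theorem 4 of Xu and Fryzlewicz, take $0<\epsilon\le\lambda/2$ and apply part (i) to the levels $\lambda-\epsilon$ and $\lambda+\epsilon$. The resulting classifier agrees with $\mathbb I\{V>\lambda\}$ whenever $|V-\lambda|>\epsilon$, and its size is $O\{\log\log T+\log(\lambda/\epsilon)\}$. For fixed $\lambda$ and $\epsilon$, the dependence on $T$ is exponentially smaller. Prices need not be bounded or clipped.

### 3.3 Approximation for the autoregressive classifier

The same saving in $T$ is available for explosiveness, but the price bound remains.

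**Theorem 4 (Optimal size for autoregressive explosiveness).** *Let $M>0$, $0\le\lambda\le M^2/6$ and $0<\epsilon\le M^2/24$. Consider the requirement*
$$
h(\boldsymbol X)=\mathbb I\{S_{AR}(\boldsymbol X)>\lambda\}\quad\text{for all }\boldsymbol X\in[-M,M]^T\text{ with }|S_{AR}(\boldsymbol X)-\lambda|>\epsilon.\tag{3.2}
$$

*(i) Some network with one branch and no local pooling satisfies (3.2) and has size at most $C\{\log\log T+\log(M^2/\epsilon)\}$.*

*(ii) Every network satisfying (3.2) has size at least $c\log(M^2/\epsilon)$. Under Assumption 1, its size is at least $c\{\log\log T+\log(M^2/\epsilon)\}$.*

Letting $M\to\infty$ shows that no network reproduces this rule with a fixed tolerance on all of $\mathbb R^T$. The two quadratic statistics therefore behave differently, since only the autoregressive rule needs a bounded domain.

**Remark 1.** The improvement concerns decisions. A standard count of linear pieces, given in Section S.6, shows that any network whose *score* is within $\epsilon$ of $V$ or $S_{AR}$ on $[-M,M]^T$ satisfies $64^W\ge\lfloor(T-1)/2\rfloor M^2/(8\epsilon)$. The score approximations of Xu and Fryzlewicz therefore have optimal order.

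**Remark 2.** Suppose all strides are at most $\bar s$, where $\bar s\ge2$. If Assumption 1 fails, their product exceeds $\sqrt T$, so $W\ge\log T/(2\log\bar s)$. The assumption is used only for the terms that grow with $T$. The lower bounds in Theorems 1, 3 and 4 thus keep their order when Assumption 1 is replaced by bounded strides, with constants depending on $\bar s$.

## 4 Conclusion

For networks with nested or bounded strides, the volatility rule with a fixed relative gap costs order $\log\log T$ parameters. Without local averaging, the drawup and drawdown rules cost order $\log T$. The range rule has constant size by Theorem 1 of Xu and Fryzlewicz, so their framework contains detectors of three different orders of complexity.

These are worst-case statements about representation. They do not bound the training sample size, and we have not optimised the constants, which make the lower bounds asymptotic in nature. We do not know whether large, mutually coprime strides in different branches can beat Theorem 3, or whether local averaging can beat Theorem 1.

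---

# Supplementary Material

## S.1 Notation

In the proofs, times are numbered $0,\ldots,T-1$ unless stated otherwise. An *operation* is a convolution with its ReLU, a local pooling, a pointwise layer or the global pooling of a branch. Each block contributes two operations and at least two parameters, as does the end of each branch. Hence there are at most $W$ operations.

Each unit of a layer with spacing $s$ has a receptive field $[u,u+\rho]$, where $\rho$ depends only on the layer. We call $u$ the *anchor* of the unit and $\rho+1$ the *reach* of the layer. The anchors are exactly the multiples of $s$ in $[0,T-1-\rho]$.

Consider an operation with input spacing $s$ and kernel size or window $w$. Its output at $u$ reads the anchors $u,u+s,\ldots,u+(w-1)s$. We call $ws$ its *span*. The operation increases $\rho$ by $(w-1)s$, and a stride merely discards some outputs. Global pooling is the case in which $w$ is the length of the layer, so that only the anchor $0$ remains.

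We repeatedly use the following standard fact, in which a ReLU counts as a binary maximum.

**Cell count.** If a computation on $\mathbb R^d$ uses affine maps and $G$ binary maxima, then $\mathbb R^d$ is a disjoint union of at most $2^G$ convex cells on each of which all intermediate values are affine. Indeed, each successive maximum cuts each existing cell by at most one hyperplane.

## S.2 Proof of Theorem 1 (directional classifiers)

**Part (i).** We adapt the divide and conquer method for the maximum subarray problem (Bentley, 1984). For a time interval $I$, record the triple $(\max_I X,\ \min_I X,\ d_I)$, where $d_I=\max\{X_t-X_{t'}:t'\le t,\ t,t'\in I\}$. If $I'$ immediately follows $I$, then
$$
d_{I\cup I'}=\max\Big\{d_I,\ d_{I'},\ \max_{I'}X-\min_IX\Big\}.
$$
The triples of two or three consecutive intervals can therefore be merged by a ReLU network of bounded size. A signed value $y$ is stored as $(\sigma(y),\sigma(-y))$.

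At stage $j$, put $L=2^j$ and $n=\lfloor T/L\rfloor$. Position $i=0,\ldots,n-1$ holds the triples of
$$
I_i=[iL,(i+1)L)\quad\text{and}\quad I_i^+=[iL,(i+1)L+T-nL).
$$
At stage zero both triples are $(X_i,X_i,0)$. At the next stage, the new $I_i$ is $I_{2i}\cup I_{2i+1}$. The new $I_i^+$ is $I_{2i}\cup I_{2i+1}^+$ if $n$ is even, and $I_{2i}\cup I_{2i+1}\cup I_{2i+2}^+$ if $n$ is odd.

A stage is implemented by a convolution of kernel size two or three, respectively, followed by boundedly many blocks of kernel size one. Its last block uses maximum pooling with window one and stride two, which leaves $\lfloor n/2\rfloor$ positions in both cases. After $\lfloor\log T\rfloor$ stages one position remains, and $I_0^+$ is the whole window. The third entry of its triple is $\max\{D^+,0\}$, and an affine head subtracts $\lambda$.

**Part (ii).** Suppose $9W<\tfrac12\log T-4$. We first choose $\theta\in[\sqrt T,T/16]$ with two properties:

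(a) no reach or spacing lies in $(\theta,16\theta)$;

(b) no convolution with input reach and spacing at most $\theta$ has output reach above $\theta$.

Each of the at most $2W$ output reaches and spacings excludes an interval of length four for $\log\theta$. A convolution of kernel size $k$ has output reach at most $k$ times the larger of its input reach and spacing, so it excludes an interval of length at most $\log k$. The total excluded length is at most $9W$, and so $\theta$ exists.

Call a layer *small* if its reach and spacing are at most $\theta$. By Assumption 1, the spacings of all small layers divide one integer $Q\le\theta$. Choose a multiple $q$ of $Q$ in $[2\theta,3\theta]$. Let $\boldsymbol x$ and $\boldsymbol x'$ vanish except at times $q,2q,3q,4q$, where their values are
$$
(0,\lambda,-\lambda,-\lambda)\quad\text{and}\quad(-\lambda,\lambda,0,-\lambda),
$$
respectively. Then $D^+(\boldsymbol x)=\lambda$ and $D^+(\boldsymbol x')=2\lambda$.

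In a small layer, only units with anchors in $B_i=(iq-\theta,iq]$ can see time $iq$, and they see none of the other three times. Passing from $\boldsymbol x$ to $\boldsymbol x'$ exchanges the values on $B_1$ with those on $B_3$ and changes nothing else. Moreover, every value of a channel on $B_1\cup B_3$ also occurs on $B_4$ or at the anchor $4q+Q\le13\theta$, which sees only zeros. Consequently the maximum of a channel agrees for the two windows on any run of consecutive anchors that avoids $B_1\cup B_3$, or that meets this set and extends to $4q+Q$.

In each branch, take the last small layer before global pooling. If it is the pointwise layer, the global sums and maxima agree. Otherwise, by (b), the next operation is local maximum pooling. There are two cases.

* If its output reach exceeds $\theta$, that reach is at least $16\theta$ by (a). Every pooling window then extends over a distance of at least $15\theta$, so all outputs agree.
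* If its output reach is at most $\theta$, its output spacing is at least $16\theta$. No output then sees any of the four times.

Thus $\boldsymbol P(\boldsymbol x)=\boldsymbol P(\boldsymbol x')$, contradicting $h(\boldsymbol x)\ne h(\boldsymbol x')$. ∎

## S.3 Proof of Theorem 2 (windows with equal features)

The main difficulty is that a long averaging window can turn a short burst into a ramp with many distinct values. We prevent this by using periodic inputs, with a period chosen so that every relevant window covers almost a whole number of periods. The period comes from Dirichlet's pigeonhole argument for simultaneous approximation.

**Lemma S.1.** *Suppose Assumption 1 holds. Let $E\ge8$ be an integer with $\sqrt T\ge E^{(2W+4)2^{W+1}}$. There are a positive even integer $Q$ and a positive multiple $p\le T/2$ of $Q$ such that $\Delta=16p/E$ satisfies $\Delta\ge8Q$, and each of the following lies within $\Delta$ of $2p\mathbb Z$:*

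* *the number $T$;*
* *the span of every operation whose input spacing divides $Q$;*
* *every anchor of a layer whose spacing does not divide $Q$.*

*Proof.* We may assume $J\le W$. Put $Y=E^{2W+4}$, $n_i=\lceil T/q_i\rceil$ for $i\le J$, and $n_{J+1}=1$. If $n_i<Yn_{i+1}^2$ for every $i\le J$, then $Yn_i<(Yn_{i+1})^2$. Iterating gives $Yn_0<Y^{2^{J+1}}\le\sqrt T\le n_0$, which is impossible. Fix $i$ with $n_i\ge Y\nu^2$, where $\nu=n_{i+1}$, and set $Q=2q_i$. Anchors of the third type occur only if $i<J$, and have the form $lq_{i+1}$ with $0\le l<\nu$.

Write $\|\cdot\|$ for the distance to the nearest integer. By the pigeonhole principle there is an integer $1\le n\le E^{W+1}\nu$ such that $\|nz/T\|\le1/E$ for each of the at most $W$ spans $z$ and, if $i<J$, also $\|nq_{i+1}/T\|\le1/(E\nu)$. Hence $\|nz/T\|\le1/E$ for every number $z$ listed in the lemma.

Since $T/q_i\ge n_i/2\ge Y\nu^2/2$,
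$$
2n^2QE\le4E^{2W+3}\nu^2q_i\le8T/E\le T.
$$
With $p^*=T/(2n)$, this says $nQ\le p^*/E$. Let $p$ be the largest multiple of $Q$ not exceeding $p^*$. Then $p\ge p^*/2$ and $Q\le2p/E=\Delta/8$.

Every listed $z$ lies in $[0,2T]$, so the integer $j$ nearest to $nz/T$ satisfies $0\le j\le2n$. Therefore
$$
|z-2jp|\le|z-2jp^*|+2jQ\le2p^*/E+4nQ\le6p^*/E\le\Delta.\qquad∎
$$

**Step 1: constants.** Set
$$
m=3\cdot8^W,\qquad K=\lceil8mA\rceil,\qquad E=144WK^{2m}.
$$
Then $\log K\le(3W+5)\log(2A)$ and $\log E\le7\cdot8^W(3W+5)\log(2A)$. Since $W\ge4$,
$$
(2W+4)2^{W+2}\log E\le28(2W+4)(3W+5)16^W\log(2A)\le256^W\log(2A)\le\log T.
$$
Lemma S.1 therefore supplies $Q$, $p$ and $\Delta$. Let $R$ be the least multiple of $Q$ that is at least $2W\Delta$. Then
$$
W\Delta\le R/2,\qquad WQ\le R/16,\qquad 16\le\Delta\le R/8,\qquad R\le3W\Delta=\frac{p}{3K^{2m}}.\tag{S.1}
$$

**Step 2: the first window.** For $i=1,\ldots,m$ and a scale $a>0$, put
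$$
a_i=aK^i,\qquad d_i=K^{2(m-i)}R,\qquad \ell_i=2(K+1)d_i .
$$
The product $U=\ell_ia_i^2$ does not depend on $i$.

Define a $p$-periodic sequence $(x_t)_{t\in\mathbb Z}$ as follows. The period $[0,p)$ begins with $4R$ zeros. It continues with $m$ consecutive segments of lengths $\ell_1,\ldots,\ell_m$, and $x_t=a_i\,(t\bmod2)$ on segment $i$. The remaining entries are zero. Since $\sum_i\ell_i\le2K^{2m}R$, (S.1) leaves at least $4R$ final zeros. Thus
$$
x_t=0\quad\text{for }t\in p\mathbb Z+[-4R,4R).\tag{S.2}
$$

The number $T$ is within $\Delta$ of $Np$ for some integer $N\ge2$. The window $\boldsymbol x=(x_0,\ldots,x_{T-1})$ therefore contains exactly $N$ complete copies of each segment, and its first entry and last four entries vanish. Each nonzero entry $a_i$ has two zero neighbours and contributes $2a_i^2$ to $V$. Hence
$$
V(\boldsymbol x)=N\sum_i\ell_ia_i^2=NmU.
$$
Choose $a$ so that this equals $v$. All entries then lie in $[0,\sqrt v]$.

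**Step 3: freezing the long windows.** Call an operation *fine* if its input spacing divides $Q$. The fine operations form an initial part of each branch. Apply them to two-sided $p$-periodic sequences, using the same kernels and window lengths as in the finite network. This includes global pooling when it is fine. All resulting channels are $p$-periodic.

A fine operation has span $2jp+e$ with $j\ge0$ and $|e|\le\Delta$. Call it *long* if $j\ge1$. A convolution has span at most $WQ<p$, so only poolings can be long. For a periodic input channel, a long pooling has a simple form.

* A long maximum equals the maximum of the channel over one period.
* A long sum at $u$ equals $2j$ times the sum over one period, plus the entries at anchors in $[u,u+e)$ if $e\ge0$, or minus those in $[u+e,u)$ if $e<0$. An average is this sum divided by the window length.

Define the *frozen network* by using these formulas, with every period sum and period maximum replaced by its numerical value on the sequence $x$. On $x$, the frozen and true networks agree.

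Each frozen operation reads only anchors within $\Delta$ of its own. By (S.1), the value of any frozen channel at $u$ is therefore a fixed function of the *patch* of input entries at times $u-R/2,\ldots,u+R/2$.

Now feed the frozen network the pure oscillation $t\mapsto y\,(t\bmod2)$, where $y\in\mathbb R$. Each channel takes at most two values, according to the parity of the anchor. Computing all these values from $y$ requires two ReLUs per convolutional channel and at most one binary maximum per maximum-pooled channel. This is at most $3W$ binary maxima in total. By the cell count, all the values are affine in $y$ on each of at most $8^W$ intervals covering $\mathbb R$. As $m=3\cdot8^W$, one of these intervals contains three consecutive amplitudes $a_{k-1},a_k,a_{k+1}$.

**Step 4: the second window.** Define $x'$ in the same way as $x$, with segment lengths $\ell_i+\delta_i$, where
$$
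(\delta_{k-1},\delta_k,\delta_{k+1})=d_k\,(K,\,-(K+1),\,1)
$$
and the other $\delta_i$ vanish. Direct calculation gives
$$
\sum_i\delta_i=0,\qquad\sum_i\delta_ia_i=0,\qquad\sum_i\delta_ia_i^2=\frac{(K-1)^2}{2K}\,U\ge\frac{KU}{8}\ge AmU.\tag{S.3}
$$
In particular, $x'$ satisfies (S.2), and its window $\boldsymbol x'$ has $V(\boldsymbol x')\ge(1+A)v$.

We claim that every frozen channel with spacing dividing $Q$ has the same period sum and period maximum on $x$ and $x'$. Regard the stretch of zeros between periods as one more segment, whose length is unchanged. In both sequences, all segments have length at least $3R$ and all junctions lie at multiples of $Q$. A patch thus lies within one segment or crosses exactly one junction.

The patches that cross junctions, together with the residues of their anchors modulo $Q$, form the same multiset for $x$ and $x'$. The patches within segment $i$ are those of the pure oscillation with $y=a_i$. Each residue modulo $Q$ accounts for $(\ell_i-R)/Q$ of them in $x$ and $(\ell_i+\delta_i-R)/Q$ of them in $x'$. Both numbers are positive, so the period maxima agree.

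The period sums differ by $Q^{-1}\sum_i\delta_iH(a_i)$, where $H(y)$ is the sum of the channel over its anchors in $[0,Q)$ on the pure oscillation. By Step 3, $H$ is affine on an interval containing $a_{k-1},a_k,a_{k+1}$. The difference vanishes by (S.3), which proves the claim.

It follows by induction along each branch that the frozen and true networks also agree on $x'$. Indeed, if they agree on the input to a long pooling, the claim shows that the frozen constants are the true period sums and maxima for $x'$. They then agree on its output.

This yields the following property of the true channels with spacing dividing $Q$.

> $(\ast)$ On any run of consecutive anchors whose two ends are within $2R$ of $2p\mathbb Z$, the sum and the maximum of the channel are the same for $x$ and $x'$.

To see this, note that anchors within $3R$ of $p\mathbb Z$ have zero patches by (S.2), and so have equal values for $x$ and $x'$. This settles the case in which both ends are near the same multiple of $2p$. Otherwise the run contains a full period, so its maximum is the period maximum. It also differs from a whole number of periods only by anchors with zero patches, so the sums agree.

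**Step 5: returning to the finite network.** Replace the last three entries of $\boldsymbol x$ and $\boldsymbol x'$ by a common triple, which may be zero. Consider the input entries and the outputs of fine operations in the finite network. Call such a unit *quiet* if its anchor is within $R$ of $2p\mathbb Z$, and *affected* if its receptive field meets the last three times. Unaffected units have the values computed from the periodic sequences.

Every affected unit is quiet. Its offset $\rho$ is a sum of at most $W$ terms, each equal to a span minus a spacing, so $\rho$ is within $W(\Delta+Q)$ of $2p\mathbb Z$. Its anchor is $T-\rho-l$ for some $l\in\{1,2,3\}$. By (S.1), the distance from that anchor to $2p\mathbb Z$ is at most $\Delta+3+W(\Delta+Q)\le R$.

We show by induction that every quiet unit has the same value on the two modified windows. This holds for the input entries. A quiet output of a fine operation reads a run of anchors whose ends are within $R+\Delta+Q\le2R$ of $2p\mathbb Z$. Its affected inputs form a final part of this run. They are quiet, so they agree by induction.

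The other inputs, if there are any, form a run that starts at the original first anchor. It ends at the original last anchor or one step before an affected anchor. Both its ends are therefore within $2R$ of $2p\mathbb Z$. For a pooling operation, $(\ast)$ shows that its sum and maximum agree. For a convolution or pointwise layer, every input anchor is within $2R$ of $2p\mathbb Z$, and $(\ast)$ applies to each separately. This completes the induction.

If all operations of a branch are fine, its pooled features have anchor zero and are quiet. Otherwise the last fine operation produces a layer whose spacing does not divide $Q$. All units of that layer are quiet by Lemma S.1, and the rest of the branch is a function of them. In both cases the pooled features agree. ∎

## S.4 Proof of Theorem 3 (realised volatility)

The upper bound needs the square function to small *relative* error over a long range. We combine binary search for the exponent, as in floating point arithmetic, with the squaring network of Yarotsky (2017). Transition regions are removed by taking the median of three copies, a device from Lu et al. (2021).

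**Lemma S.2.** *For $D\ge2$ and $\alpha>1$ there is a fully connected ReLU network $\varphi$, of bounded width and depth $O\{\log(2+\log D/\log\alpha)\}$, such that*
$$
\min\{r^2,D^2\}\le\varphi(r)\le\alpha(r^2+1)\qquad\text{for all }r\in\mathbb R.
$$

*Proof.* First compute $\bar r=\min\{\max\{|r|,1\},D\}$. It suffices to output a value in $[\bar r^2,\alpha\bar r^2]$. Put $\beta=\max\{\alpha,2\}$, and let $k\ge0$ be least with $\beta^{2^k}\ge2D$.

For each $\theta\in\{1,5/4,3/2\}$, start a copy of the following computation from $(y,z)=(\bar r/\theta,1/\theta^2)$. Initially $y^2/z=\bar r^2$ and $y/z=\theta\bar r\in[1,\beta^{2^k}]$. For $i=k-1,\ldots,0$, put $b=\beta^{2^i}$, compute $g=10\,\sigma(y-bz)$, and update
$$
y\leftarrow y+(b-1)\min\{y,g\},\qquad z\leftarrow z+(b^2-1)\min\{z,g\}.
$$
If $y/z\le b$, the pair is unchanged. If $y/z\ge10b/9$, then $g\ge y\ge z$ and the pair becomes $(by,b^2z)$. In either case $y^2/z$ is preserved, and a ratio $y/z$ in $[1,b^2]$ is moved into $[1,b]$.

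Say that a copy *fails* if $b<y/z<10b/9$ at some step. Before its first failure, its ratio has only been divided by powers of $\beta$. Failure thus implies $\theta\bar r\in(\beta^l,10\beta^l/9)$ for an integer $l$. If two copies failed, the quotient of their values of $\theta$ would lie in $(9\beta^l/10,10\beta^l/9)$ for an integer $l$. None of $6/5$, $5/4$ and $3/2$ does, because $\beta\ge2$. At least two copies therefore end with $y^2/z=\bar r^2$ and $1\le y/z\le\beta$.

If $\alpha\ge2$, let each copy output $\beta y$. For a successful copy this lies in $[\bar r^2,\alpha\bar r^2]$.

If $\alpha<2$, then $\beta=2$. We use the following identity from the proof of Proposition 2 of Yarotsky (2017). Let $\Lambda_l$ be the $l$-fold iterate of $t\mapsto\min\{2t,2-2t\}$. On $[0,1]$, the function $t-\sum_{l=1}^n4^{-l}\Lambda_l(t)$ is the linear interpolant of $t^2$ at the multiples of $2^{-n}$, and so exceeds $t^2$ by an amount in $[0,4^{-n-1}]$. Put $y_0=y-z$ and $y_l=\min\{2y_{l-1},2z-2y_{l-1}\}$, and let each copy output
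$$
3y-2z-\sum_{l=1}^n4^{-l}y_l .
$$
For a successful copy, the identity at $t=y/z-1$ shows that this exceeds $\bar r^2$ by an amount in $[0,4^{-n-1}z]$. Since $z\le\bar r^2$, it suffices to take the least $n\ge0$ with $4^{-n-1}\le\alpha-1$.

Let $\varphi$ be the median of the three outputs. It lies in the required interval because two of the outputs do. The width is bounded, and the depth $O(1+k+n)$, with $n=0$ when $\alpha\ge2$, has the stated order. ∎

For small gaps we also use the familiar fact that a polygon close to a circle has many sides.

**Lemma S.3.** *Let $A>1$, and let the window $\boldsymbol X(\boldsymbol z)$ depend affinely on $\boldsymbol z\in\mathbb R^2$ through its last three entries only. Suppose that, within the quadrant $[0,\infty)^2$, a network assigns one label on $\{|\boldsymbol z|^2\le1\}$ and the other on $\{|\boldsymbol z|^2=A\}$. Then $1/(A-1)\le2^{24W+1}$, whatever the strides.*

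*Proof.* In each channel at most three units depend on $\boldsymbol z$. A convolutional channel thus needs at most three ReLUs, and its pooling needs at most nine binary maxima. A pointwise channel needs at most three maxima for global pooling, and a hidden unit of the head needs one. Each of these channels and hidden units has its own bias. Hence $f$ is affine on each of at most $N=2^{12W}$ convex cells.

Among $N+1$ equally spaced points on the outer quarter circle, two share a cell. Their midpoint has the same label as they do, so its squared norm exceeds one. They subtend an angle of at least $\pi/(2N)$, which gives $A\cos^2\{\pi/(4N)\}>1$. Thus $A-1>\tan^2\{\pi/(4N)\}\ge1/(2N^2)$. ∎

**Part (i).** Apply Lemma S.2 with
$$
\alpha=A^{1/3},\qquad\eta^2=(\alpha-1)\lambda/T,\qquad D=\sqrt{A\lambda}/\eta\ge2,
$$
and set $\psi(r)=\eta^2\varphi(r/\eta)$. Then $\min\{r^2,A\lambda\}\le\psi(r)\le\alpha(r^2+\eta^2)$. One branch computes
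$$
f(\boldsymbol X)=\sum_t\psi(r_t)-\alpha^2\lambda,
$$
using a first kernel of size two, later kernels of size one, global summation and an affine head.

If $V\le\lambda$, the sum is at most $\alpha(\lambda+T\eta^2)=\alpha^2\lambda$. If $V\ge A\lambda$, the sum is at least $A\lambda>\alpha^2\lambda$. This proves (3.1).

For the size, write $\xi=\log T/\log A$. We have $D^2=AT/(\alpha-1)$ and $\alpha-1\ge(\log A)/5$. Hence $\log D/\log\alpha\le\tfrac32(1+\xi+5\xi^2)$, and the size is $O\{\log(2+\xi)\}$.

**Part (ii).** Theorem 2 with $v=\lambda$ shows that (3.1) forces
$$
\log T<256^W\log(2A).
$$
If $A\ge2$, this gives $\xi<2\cdot256^W$. If $A<2$, it gives $\log T<2\cdot256^W$. In that case, apply Lemma S.3 to
$$
\boldsymbol X(\boldsymbol z)=\sqrt\lambda\,(0,\ldots,0,z_1,z_1+z_2),
$$
for which $V=\lambda|\boldsymbol z|^2$. We obtain $1/\log A\le1/(A-1)\le2^{24W+1}$. In both cases $\xi\le2^{32W+2}$, so $\log(2+\xi)\le33W$. ∎

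## S.5 Proof of Theorem 4 (autoregressive classifier)

Here times are numbered $1,\ldots,T$, as in the main text.

**Part (i).** Put $\gamma=\epsilon/M^2$ and $\eta^2=\epsilon/(2T)$. Apply Lemma S.2 with $\alpha=1+\gamma$ and $D=2M/\eta$, and set $\psi(r)=\eta^2\varphi(r/\eta)$. Then
$$
0\le\psi(r)-r^2\le\gamma r^2+2\eta^2\qquad\text{for }|r|\le2M.
$$
One branch, running three copies of $\psi$ in parallel channels, computes
$$
g=\frac12\sum_{t=1}^{T-1}\{\psi(X_{t+1})-\psi(X_t)-\psi(r_t)\}=\frac12\Big\{\psi(X_T)-\psi(X_1)-\sum_{t=1}^{T-1}\psi(r_t)\Big\}.
$$
On $[-M,M]^T$, identity (2.1) gives
$$
-\gamma(X_1^2+V)-2T\eta^2\le2(g-S_{AR})\le\gamma M^2+2\eta^2\le2\epsilon.
$$
If $S_{AR}<\lambda-\epsilon$, the upper bound gives $g<\lambda$. If $S_{AR}>\lambda+\epsilon$, then $S_{AR}>0$, so $X_1^2+V\le M^2$ by (2.1). The lower bound is then at least $-2\epsilon$, and $g>\lambda$. Thus $f=g-\lambda$ satisfies (3.2).

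Finally, $\log D/\log\alpha\le(M^2/\epsilon)\log(8TM^2/\epsilon)$, which gives the stated size.

**Part (ii).** For $\boldsymbol X=(0,\ldots,0,\,M/3-a,\,2M/3-b,\,M)$, direct calculation gives
$$
S_{AR}=M^2/3-(a^2-ab+b^2).
$$
Put $\kappa=M^2/3-\lambda-2\epsilon\ge M^2/12$. Parametrise by $a-b/2=\sqrt\kappa\,z_1$ and $\sqrt3\,b/2=\sqrt\kappa\,z_2$, so that $a^2-ab+b^2=\kappa|\boldsymbol z|^2$.

Let $A=1+4\epsilon/\kappa$. For $\boldsymbol z\in[0,\infty)^2$ with $|\boldsymbol z|^2\le A$, we have $a,b\ge0$ and $a^2,b^2\le\tfrac43(\kappa+4\epsilon)<M^2$. These windows therefore lie in $[-M,M]^T$. Moreover, $S_{AR}\ge\lambda+2\epsilon$ when $|\boldsymbol z|^2\le1$, and $S_{AR}=\lambda-2\epsilon$ when $|\boldsymbol z|^2=A$. Lemma S.3 yields $M^2/(48\epsilon)\le2^{24W+1}$, so
$$
\log(M^2/\epsilon)\le24W+7.\tag{S.4}
$$

Now suppose Assumption 1 holds and $\log T\ge256^W\log12$. Take the windows of Theorem 2 with $A=6$ and $v=M^2/6$, and replace their last three entries by $(M/3,2M/3,M)$. The new windows lie in $[-M,M]^T$ and have equal pooled features. By (2.1), their autoregressive statistics are
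$$
\frac{M^2}3-\frac{V(\boldsymbol x)}2=\frac{M^2}4>\lambda+\epsilon
\qquad\text{and}\qquad
\frac{M^2}3-\frac{V(\boldsymbol x')}2<-\frac{M^2}6<\lambda-\epsilon.
$$
This contradicts (3.2). Hence $\log\log T\le8W+2$, and adding (S.4) completes the proof. ∎

## S.6 Proof of Remark 1 (score approximation)

Let $x_t=y\,(t\bmod2)$ for $t=0,\ldots,T-1$ and $y\in[0,M]$. Then $V=(T-1)y^2$ and $S_{AR}=-\lfloor(T-1)/2\rfloor y^2$.

In any network, each channel takes at most two values on this input, according to the parity of the anchor. As in Step 3 of Section S.3, at most $3W$ binary maxima suffice to compute the score, now including the head. The score is therefore affine in $y$ on an interval of length at least $M/8^W$. On an interval of length $l$, every affine function has uniform distance at least $l^2/8$ from $y^2$. Thus $\epsilon\ge\lfloor(T-1)/2\rfloor M^2/(8\cdot64^W)$. ∎
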